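\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Converse estimates for samplets]{Converse estimates for samplets:
crossing cluster trees and their fractal interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The samplet coefficients of a smooth signal decay, and this decay is used to
detect local smoothness in scattered data. We determine the cluster trees for
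which the converse holds. We consider balanced trees on quasi-uniform sites in
$[0,1]^d$, samplets with $q+1\geq2$ vanishing moments, and non-integer orders of
smoothness below $q+1$. Jaffard's pointwise criterion, and likewise the
characterization of the spaces $W^{s,p}$ with $s>d/p$, holds throughout this
range with constants independent of the number of sites if and only if every
hyperplane is crossed by a cluster at every location and every resolved scale.
For finite data, the coefficients are supplemented by one polynomial residual
per leaf, which drops out for continuous signals as the sites become dense.
The crossing condition forces fractal interfaces: for some $\kappa>0$, every
cluster of $n$ sites other than the root has at least a constant times
$n^{1-1/d+\kappa}$ sites on its boundary. This lower bound is sharp. For every
$\kappa>0$, a modification of the dyadic tree, built in linear time, satisfies
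the condition with boundaries of at most this order.
\end{abstract}
\maketitle

\section{Introduction}
Locating the singularities of a sampled signal and classifying their strength
is a basic task in data analysis. For scattered data, Avesani, Giacchi and
Multerer \cite{AGM} address it by means of \emph{samplets} \cite{HM}, which form
an orthonormal multiresolution basis built on a cluster tree of the data sites.
They prove that pointwise H\"older or Sobolev--Slobodeckij regularity implies
decay of the samplet coefficients, and they estimate the regularity from the
observed decay. To justify such an inference, one needs the opposite
implication. On the dyadic tree, it is false. With two or more vanishing
moments, the signal $|x_1-1/2|$ has no nonzero coefficient below the root,
although it has a corner.

For smooth wavelets, the converse is Jaffard's theorem \cite{Jaf}. Samplets,
however, converge to discontinuous multiwavelets of Alpert type, see
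\cite{Alp,GMQ}, and for non-smooth systems the known results come with
restrictions. Jaffard and Mandelbrot \cite{JM} obtain pointwise estimates that
depend on how well the point is approximated by dyadic numbers. Jonsson
\cite{Jon} treats piecewise polynomial wavelets on totally disconnected
fractals and, under additional hypotheses on the function, on cubes.
Garrig\'os, Seeger and Ullrich \cite{GSU} show that Haar coefficients give an
equivalent norm on the Besov space $B^s_{p,r}(\R)$ for $1/p<s<1$, provided that
the function is known to belong to it, and exhibit a failure at $s=1/p$.
Another remedy is redundancy: frames of shifted Haar functions characterize
smoothness of order less than one, see Jaffard and Krim \cite{JK} and
\cite{GSU}.

In this work, we keep a single samplet basis and ask how much can be gained by
the choice of the tree. For balanced trees on quasi-uniform sites in the unit
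cube, we give a complete answer. Theorem~\ref{thm:main} shows that the
pointwise and the Sobolev--Slobodeckij estimates admit uniform converses, at
all non-integer orders below the number of vanishing moments, precisely when
every hyperplane is crossed by a cluster at every location and resolved scale.
Hence, corners along flat interfaces are the only obstruction, whatever the
polynomial degree $q\geq1$. As for wavelets, the pointwise criterion involves
the clusters near the point and not just one branch. For finite data, it also
involves one residual per leaf. The clusters may be disconnected or interlaced
and may depend arbitrarily on the data.

The crossing condition has a price. A box containing $n$ sites has about
$n^{1-1/d}$ of them on its boundary, whereas Theorem~\ref{thm:fractal} shows
that the exponent has to be strictly larger, for every cluster except the root.
Therefore, no subdivision into boxes or similarly regular cells is sufficient.
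On the other hand, Theorem~\ref{thm:example} shows that an arbitrarily small
increase of the exponent is enough, in every dimension. The resulting basis is
an ordinary samplet basis with the usual linear-time transform.

Three earlier ideas are related to our proofs. The principle that a polynomial
is controlled by its values on a uniformly non-flat set is due to Jonsson and
Wallin \cite{JW}. The lower bound on the interfaces is a discrete relative of
the theorems of Bishop and Jones \cite{BJ} and David \cite{Dav} on the
dimension of such sets, although we prove it directly and without their
topological assumptions. Our example resembles the tilings with non-standard
digits of Gr\"ochenig and Madych \cite{GM}.

Section~\ref{sec:prelim} fixes the setting. In Section~\ref{sec:converse}, we
state the characterization and prove the converse estimates.
Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:example}
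the matching construction. We conclude in Section~\ref{sec:conclusion}.

We write $a\lesssim b$ if $a\leq Cb$, and $a\sim b$ if also $b\lesssim a$. The
constant may depend on $d$, $q$, the smoothness parameters and the constant $A$
of Definition~\ref{def:regular}, but never on the number of sites. It depends
on the crossing parameter $\eta$ only where the tree is assumed to be
$\eta$-crossing.

\section{Preliminaries and notation}\label{sec:prelim}
We first describe smoothness by polynomial approximation. Then, we specify the
admissible trees and the quantities computed from the samplet transform.

\subsection{Smoothness classes}
Let $\Omega=[0,1]^d$ with $d\geq1$, let $q\geq1$, and let $\Pc_q$ denote the
polynomials of total degree at most $q$. Balls $B_r(x)$ are closed. We set
\[
\osc(f,S):=\inf_{P\in\Pc_q}\sup_{S}|f-P|,\qquad \osc(f,\emptyset):=0.
\]
By the equivalence of norms on $\Pc_q$, there holds
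\begin{equation}\label{eq:poly}
\max_{B_{ar}(x)}|\partial^\gamma P|\lesssim a^qr^{-|\gamma|}\max_{B_r(x)}|P|,
\qquad P\in\Pc_q,\ a\geq1.
\end{equation}
A function $F$ belongs to $C^\alpha(x_0)$ if
$|F(x)-P(x)|\leq C|x-x_0|^\alpha$ near $x_0$ for some $C>0$ and
$P\in\Pc_{\lfloor\alpha\rfloor}$. The supremum of these $\alpha$ is the
H\"older exponent of $F$ at $x_0$.

Throughout, the parameters of $W^{s,p}(\Omega)=B^s_{p,p}(\Omega)$ satisfy
$1\leq p<\infty$, $d/p<s<q+1$ and $s\notin\mathbb N$. We abbreviate
$\mu:=s-d/p>0$ and use the following known description, see
\cite[Theorem 1.2(ii)]{HW} with $u=p$ and $v=\infty$, combined with the Sobolev
embedding. For fixed $a>0$ and continuous $F$,
\begin{equation}\label{eq:sobolev}
\|F\|_{W^{s,p}(\Omega)}^p\sim\max_\Omega|F|^p+\sum_{j\geq0}2^{jsp}
\int_\Omega\osc\big(F,\Omega\cap B_{a2^{-j}}(x)\big)^p\,dx,
\end{equation}
where either side is finite if the other one is.

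\subsection{Cluster trees}
A \emph{cluster tree} $\Tc$ of depth $J$ for a set $X\subset\Omega$ of $N$
sites is a sequence of nested partitions $\Tc_0=\{X\},\Tc_1,\ldots,\Tc_J$ of
$X$. The clusters in $\Tc_J$ are the leaves. We put $h:=2^{-J}$ and
$\|f\|_\tau^2:=(\#\tau)^{-1}\sum_{y\in\tau}f(y)^2$.

\begin{definition}\label{def:regular}
The tree $\Tc$ is \emph{regular} with constant $A\geq2$ if the following
conditions hold for all $0\leq j\leq J$ and $\tau\in\Tc_j$.
\begin{enumerate}[\rm(T1)]
\item Distinct sites are at least $h/A$ apart, and every point of $\Omega$ is
within distance $Ah$ of a site.
\item $\diam\tau\leq A2^{-j}$ and $\#\tau\geq2^{(J-j)d}/A$.
\item $\max_{B_{2^{-j}}(y)}|P|\leq A\|P\|_\tau$ for all $y\in\tau$ and
$P\in\Pc_q$.
\end{enumerate}
\end{definition}

Conditions (T1) and (T2) describe quasi-uniform sites and a balanced tree, as
in \cite{AGM}, refined until the leaves have bounded size. They imply
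$N\sim h^{-d}$ and $\#\tau\sim2^{(J-j)d}$. The open balls $D_y$ of radius
$h/(2A)$ about the sites $y$ are disjoint. Condition (T3) only asks that the
leaves are not too small.

\begin{lemma}\label{lem:prune}
A tree with {\rm(T1)} and {\rm(T2)} becomes regular after removing its $n_0$
finest levels and enlarging $A$. Here, $n_0$ and the new constant depend only
on $d,q,A$, and we assume $J\geq n_0$.
\end{lemma}
\begin{proof}
Let $y\in\tau\in\Tc_j$ with $j\leq J-n_0$, and normalize $P$ by $\max_B|P|=1$,
where $B=B_{2A2^{-j}}(y)$. The balls $D_z$, $z\in\tau$, lie in $B$ and have
total volume $\gtrsim2^{-jd}$. By compactness of the unit sphere of $\Pc_q$,
there is $t=t(d,q,A)>0$ such that $B\cap\{|P|\leq t\}$ has less than half of
this volume. By \eqref{eq:poly}, $P$ varies by at most $t/2$ on each $D_z$ if
$n_0$ is large. Hence, $|P|>t/2$ at half of the sites of $\tau$ or more, which
gives (T3). Conditions (T1) and (T2) persist with $2^{n_0}A$ in place of $A$.
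\end{proof}

From now on, all trees are regular with a common constant $A$. Two sites are
\emph{neighbors} if their distance is at most $3Ah$. We record four elementary
facts.
\begin{enumerate}[(F1)]
\item There holds $\diam\tau\geq2^{-j}/A$ for $\tau\in\Tc_j$. This is (T3) for
an affine function.
\item The number of clusters in $\Tc_j$ that meet a set $S$ is $\lesssim2^{jd}$
times the volume of the $2A2^{-j}$-neighborhood of $S$. This follows by
summing the volumes of the $D_y$.
\item Any two sites $y,z$ are joined by a chain of $\lesssim1+|y-z|/h$
successive neighbors within distance $Ah$ of the segment $[y,z]$. Indeed,
subdivide the segment with step at most $Ah$ and take nearest sites.
\item There is $c_0>0$ such that, for $y\in\tau\in\Tc_j$ and
$2Ah\leq\rho\leq2^{-j}$, the balls $D_z$ with $z\in\tau\cap B_{\rho/2}(y)$
cover a part of $\Omega\cap B_\rho(y)$ of volume at least $c_0\rho^d$. To see
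this, apply (T2) to the cluster of $y$ at the first level $i$ with
$A2^{-i}\leq\rho/2$.
\end{enumerate}

\subsection{Samplet coefficients}
Let $\tau$ be a non-leaf cluster, and consider the functions on $\tau$ that
coincide with an element of $\Pc_q$ on each child. The weight vectors of the
samplets $\Sigma^\tau$ of $\tau$ form an orthonormal basis of the orthogonal
complement of $\Pc_q|_\tau$ in this space, see \cite{HM}. For data
$f\colon X\to\R$, we define
\[
c_\tau(f):=\bigg(\frac1{\#\tau}\sum_{\sigma\in\Sigma^\tau}|(\sigma,f)|^2
\bigg)^{1/2}.
\]
In this normalization, the estimate in \cite[Theorem 3.1]{AGM} reads
$c_\tau(f)\lesssim2^{-j\alpha}$ along the branch of $x_0$. If $P_\tau\in\Pc_q$
is the least-squares fit to $f$ on $\tau$, then
\begin{equation}\label{eq:coeff}
c_\tau(f)^2=\sum_{\tau'\text{ child of }\tau}\frac{\#\tau'}{\#\tau}
\|P_{\tau'}-P_\tau\|_{\tau'}^2\leq\|f-P_\tau\|_\tau^2\leq\osc(f,\tau)^2.
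\end{equation}
We fix a site $x_\tau$ in every cluster. For a leaf $\lambda$, we replace the
samplet coefficients by the \emph{residual}
\[
c_\lambda(f):=\osc\big(f,X\cap B_{5Ah}(x_\lambda)\big),
\]
which dominates them and involves a bounded number of sites. Some comparison
of this kind is unavoidable for finite data: on any tree, the indicator
function of $\tau\in\Tc_j$ has no nonzero samplet coefficient at levels $j$ and
finer. For every $\tau\in\Tc_j$, leaf or not, there holds
\begin{equation}\label{eq:direct}
c_\tau(f)\leq\osc\big(f,X\cap B_{5A2^{-j}}(x_\tau)\big).
\end{equation}
Finally, we set
\[
\|f\|_{\Tc,s,p}:=\max_X|f|+\bigg(\sum_{j=0}^J\sum_{\tau\in\Tc_j}
2^{j\mu p}c_\tau(f)^p\bigg)^{1/p}.
\]

\begin{lemma}\label{lem:direct}
For every regular tree, there holds
$\|F|_X\|_{\Tc,s,p}\lesssim\|F\|_{W^{s,p}(\Omega)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:direct}, $c_\tau(F)\leq\osc(F,\Omega\cap B_{6A2^{-j}}(x))$ for all
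$x\in\Omega\cap B_{2^{-j}}(x_\tau)$. These sets have volume $\gtrsim2^{-jd}$
and, for fixed $j$, bounded overlap by (F2). Now apply \eqref{eq:sobolev}.
\end{proof}

\section{Converse estimates}\label{sec:converse}
We consider two converse statements for a tree $\Tc$. The first one is the
discrete form of Jaffard's criterion, where $0\leq\beta<\alpha<q+1$ and
$\alpha\notin\mathbb N$.

\medskip\noindent$(\mathrm P_{\alpha,\beta})$ \emph{If $x_0\in\Omega$,
$\max_X|f|\leq1$ and
\begin{equation}\label{eq:decay}
c_\tau(f)\leq2^{-j\alpha}\big(1+2^j\dist(x_0,\tau)\big)^\beta
\qquad\text{for all }\tau\in\Tc_j,\ 0\leq j\leq J,
\end{equation}
then some $P\in\Pc_{\lfloor\alpha\rfloor}$ satisfies
$|f(y)-P(y)|\leq K(h+|y-x_0|)^\alpha$ for all $y\in X$.}

\medskip\noindent The second one reverses Lemma~\ref{lem:direct}.

\medskip\noindent$(\mathrm S_{s,p})$ \emph{Every $f\colon X\to\R$ has an
interpolant $F$ with $\|F\|_{W^{s,p}(\Omega)}\leq K\|f\|_{\Tc,s,p}$.}

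\medskip\noindent We say that such a statement holds \emph{uniformly} in a
family of trees if one constant $K$ serves all of them. This turns out to be a
purely geometric property.

\begin{definition}
Let $0<\eta\leq1$, let $B_R(x)\subset\Omega$, and let $\nu$ be a unit vector.
A set \emph{$\eta$-crosses} $(x,R,\nu)$ if it is contained in $B_R(x)$ and has
points $y,z$ with
\[
\langle y-x,\nu\rangle>\eta R\qquad\text{and}\qquad
\langle z-x,\nu\rangle<-\eta R.
\]
The tree is \emph{$\eta$-crossing} if every such triple with $R\geq h/\eta$ is
$\eta$-crossed by a cluster.
\end{definition}

\begin{theorem}\label{thm:main}
Let $q\geq1$. For a family of regular trees with a common constant $A$, the
following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item There is $\eta>0$ such that all trees of the family are $\eta$-crossing.
\item $(\mathrm P_{\alpha,\beta})$ holds uniformly for each admissible pair
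$(\alpha,\beta)$.
\item $(\mathrm P_{\alpha,\beta})$ holds uniformly for one admissible pair with
$\alpha>1$ and $\beta>\alpha-1$.
\item $(\mathrm S_{s,p})$ holds uniformly for each admissible pair $(s,p)$.
\item $(\mathrm S_{s,p})$ holds uniformly for one admissible pair with
$s-1/p\in\{1,\ldots,q\}$.
\end{enumerate}
\end{theorem}

Since pairs as in (iii) and (v) exist, (ii) implies (iii) and (iv) implies (v).
Theorem~\ref{thm:flat} below leads from (iii) and from (v) to (i). In this
section, we show that (i) implies (ii) and (iv). The key step is that, on a
crossing tree, polynomials whose values match across the interfaces have to
match altogether.

\begin{lemma}\label{lem:glue}
Let $\Tc$ be $\eta$-crossing, $x\in\Omega$, $0\leq j\leq J$ and $r=2^{-j}$. Let
$\mathcal C$ consist of the clusters in $\Tc_j$ that meet $B_{2Ar}(x)$. Assume
that polynomials $P_\tau\in\Pc_q$, $\tau\in\mathcal C$, satisfy
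\begin{equation}\label{eq:match}
\max_{B_h(y)}|P_\tau-P_{\tau'}|\leq1\quad
\text{whenever $y\in\tau$ has a neighbor in $\tau'$}.
\end{equation}
Then, $\max_{B_r(x)}|P_\tau-P_{\tau'}|\lesssim1$ for all
$\tau,\tau'\in\mathcal C$ that meet $B_r(x)$.
\end{lemma}
\begin{proof}
Following a chain as in (F3) and using \eqref{eq:poly}, we obtain the bound
$\lesssim(r/h)^{q+1}$. Hence, if the claim is false, there is a sequence of
counterexamples, indexed by $n$, in which the maximum and $r/h$ both tend to
infinity. We rescale such that $x=0$ and $r=1$. Then $h_n\to0$, and $\Omega$
becomes a cube $\Omega_n\ni0$ of side length at least one.

\emph{Step 1: the limit sets.} By (F2), $\#\mathcal C$ is bounded. Along a
subsequence, the clusters $\tau_1^n,\ldots,\tau_M^n$ of $\mathcal C$ converge
in the Hausdorff distance to compact sets $Z_1,\ldots,Z_M$, and
$\Omega_n\cap B_{3A}(0)$ converges to a convex body containing them. Let $G$ be
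the interior of the intersection of this body with $B_{2A}(0)$. By (T1), the
sets $Z_i$ cover $G$. For $w\in Z_i$ and $0<\rho\leq1$, (F4) provides sets of
volume at least $c_0\rho^d$ that eventually lie in any given neighborhood of
$Z_i\cap B_\rho(w)$. Hence,
\begin{equation}\label{eq:dense}
|Z_i\cap B_\rho(w)|\geq c_0\rho^d.
\end{equation}
Let $I:=\{i:Z_i\cap G\neq\emptyset\}$. The boundary of a convex body is a null
set, so \eqref{eq:dense} shows that $i\in I$ whenever $Z_i$ meets $B_1(0)$.
We may therefore assume that the two clusters violating the claim have fixed
indices in $I$, one of which is $1$.

\emph{Step 2: the limit function.} Write $P_i^n$ for the polynomial of
$\tau_i^n$. There holds
\[
\Delta_n:=\max_{i\in I}\max_{B_1(0)}|P_i^n-P_1^n|\to\infty.
\]
Along a subsequence, $(P_i^n-P_1^n)/\Delta_n\to p_i\in\Pc_q$ for $i\in I$, where
$p_1=0$ and some $p_i\neq0$.

We claim that $p_i(w)=p_k(w)$ for $w\in G\cap Z_i\cap Z_k$. Choose sites of
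$\tau_i^n$ and $\tau_k^n$ converging to $w$ and join them as in (F3). These
chains shrink to $w$, so for large $n$ they only visit clusters $\tau_l^n$ with
$w\in Z_l$. If $p_i(w)\neq p_k(w)$, each chain contains a step between clusters
$\tau_l^n,\tau_{l'}^n$ with $p_l(w)\neq p_{l'}(w)$. Along a subsequence, $l$
and $l'$ are fixed. Dividing \eqref{eq:match} by $\Delta_n$ and passing to the
limit gives $p_l(w)=p_{l'}(w)$, a contradiction.

Consequently, $g:=p_i$ on $Z_i\cap G$ defines a continuous function on $G$. By
\eqref{eq:dense}, it has the following property.
\begin{itemize}
\item[$(*)$] If $g$ equals a polynomial $p$ on an open set $O\subset G$ that
meets $Z_i$, then $p_i=p$.
\end{itemize}
In particular, $g$ is not a polynomial on $G$.

\emph{Step 3: a flat interface.} Let $\Gamma$ be the set of points in $G$
having no neighborhood on which $g$ is a polynomial. As $G$ is connected,
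$\Gamma\neq\emptyset$. The product of all nonzero differences $p_i-p_k$
vanishes on $\Gamma$, because at any point where it does not vanish, all $Z_i$
containing that point carry the same polynomial. Let $Q\neq0$ be a polynomial
of least degree that vanishes on $\Gamma$. By minimality, $\nabla Q(z)\neq0$
for some $z\in\Gamma$.

By the implicit function theorem, $z$ has an open neighborhood $O\subset G$
such that the sets $O_\pm:=O\cap\{\pm Q>0\}$ are connected and their union is
dense in $O$. They do not meet $\Gamma$, so $g$ equals a polynomial $p_\pm$ on
$O_\pm$. Since $z\in\Gamma$, there holds $p_+\neq p_-$. By $(*)$, no $Z_i$ meets
both $O_+$ and $O_-$.

Put $\nu:=\nabla Q(z)/|\nabla Q(z)|$, and fix $\rho<1/(2A)$ so small that
$B_\rho(z)\subset O$ and the closed caps
$\{y\in B_\rho(z):\pm\langle y-z,\nu\rangle\geq\eta\rho\}$ lie in $O_\pm$. For
large $n$, we have $B_\rho(z)\subset\Omega_n$ and $\rho\geq h_n/\eta$. Hence, a
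cluster $\eta$-crosses $(z,\rho,\nu)$. By (F1), its level is larger than $j$,
so it is contained in some $\tau_i^n$. Along a subsequence, $i$ is fixed, and
then $Z_i$ meets both caps. This is a contradiction.
\end{proof}

The lemma allows us to bound the oscillation on a ball by the coefficients
below it. We set
\[
S_j(x):=\sum_{i=j}^J\max\big\{c_\tau(f):\tau\in\Tc_i,\
\tau\subset B_{3A2^{-j}}(x)\big\}.
\]

\begin{lemma}\label{lem:osc}
If $\Tc$ is $\eta$-crossing, then for all $f\colon X\to\R$, $x\in\Omega$ and
$0\leq j\leq J$,
\begin{equation}\label{eq:osc}
\osc\big(f,X\cap B_{2^{-j}}(x)\big)\lesssim S_j(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal C$ be as in Lemma~\ref{lem:glue}. Its clusters lie in
$B_{3A2^{-j}}(x)$. For $y\in\tau\in\mathcal C$, consider the branch
$\tau=\tau_j\supset\cdots\supset\tau_J=\lambda\ni y$. By (T3) and
\eqref{eq:coeff}, the least-squares polynomials satisfy
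$|P_{\tau_{i+1}}-P_{\tau_i}|\lesssim c_{\tau_i}(f)$ on $B_{2^{-i-1}}(y)$.
Summation yields
\begin{equation}\label{eq:branch}
\max_{B_h(y)}|P_\lambda-P_\tau|\lesssim S_j(x).
\end{equation}
Let $Q\in\Pc_q$ attain the residual $c_\lambda(f)$. If the leaf $\lambda'$
contains $y$ or a neighbor of $y$, then $\lambda'\subset B_{5Ah}(x_\lambda)$,
and hence
$\|P_{\lambda'}-Q\|_{\lambda'}\leq\|f-Q\|_{\lambda'}\leq c_\lambda(f)$. By (T3)
and \eqref{eq:poly}, $|P_{\lambda'}-Q|\lesssim S_j(x)$ on $B_h(y)$.

Together with \eqref{eq:branch}, this gives $|f(y)-P_\tau(y)|\lesssim S_j(x)$.
If $y$ has a neighbor in $\tau'\in\mathcal C$, we apply \eqref{eq:branch} also
at that neighbor and obtain $|P_\tau-P_{\tau'}|\lesssim S_j(x)$ on $B_h(y)$. By
Lemma~\ref{lem:glue} and homogeneity, the polynomials of all clusters in
$\mathcal C$ that meet $B_{2^{-j}}(x)$ differ by $\lesssim S_j(x)$ on this
ball. Any one of them yields \eqref{eq:osc}.
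\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, {\rm(i)} implies {\rm(ii)}]
Since $\beta<\alpha$, \eqref{eq:decay} gives
\[
S_j(x_0)\lesssim\sum_{i\geq j}2^{-i\alpha}2^{(i-j)\beta}\lesssim2^{-j\alpha}.
\]
By Lemma~\ref{lem:osc}, there are $Q_j\in\Pc_q$ with
$|f-Q_j|\lesssim2^{-j\alpha}$ on $X\cap B_{2^{-j}}(x_0)$. Fix $n_1$ with
$2^{n_1}\geq2A$ and put $J_1:=J-n_1$. If $J_1<0$, we may take $P=0$. Otherwise,
$B_{2^{-j}}(x_0)$ contains a cluster of level $j+n_1$ for every $j\leq J_1$.
Hence, (T3) and \eqref{eq:poly} give $|\partial^\gamma Q_0(x_0)|\lesssim1$ and
\[
|\partial^\gamma(Q_{j+1}-Q_j)(x_0)|\lesssim2^{-j(\alpha-|\gamma|)},
\qquad j<J_1.
\]
Let $P$ be the Taylor polynomial of degree $\lfloor\alpha\rfloor$ of $Q_{J_1}$
at $x_0$. Summing from $j$ to $J_1$ if $|\gamma|<\alpha$, and from $0$ to $j$
if $|\gamma|>\alpha$, we obtain
$|\partial^\gamma(Q_j-P)(x_0)|\lesssim2^{-j(\alpha-|\gamma|)}$ for all
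$|\gamma|\leq q$. Thus, $|f-P|\lesssim2^{-j\alpha}$ on $X\cap B_{2^{-j}}(x_0)$
for $j\leq J_1$. As $f$ and $P$ are $\lesssim1$ on $X$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, {\rm(i)} implies {\rm(iv)}]
A given cluster enters $S_j(x)$ only for $x$ in a set of volume
$\lesssim2^{-jd}$. Therefore,
\[
2^{js}\|S_j\|_{L^p(\Omega)}\lesssim\sum_{i=j}^J2^{-(i-j)\mu}
\bigg(\sum_{\tau\in\Tc_i}2^{i\mu p}c_\tau(f)^p\bigg)^{1/p},
\]
and Young's convolution inequality yields
\begin{equation}\label{eq:young}
\sum_{j=0}^J2^{jsp}\|S_j\|_{L^p(\Omega)}^p\lesssim
\sum_{i=0}^J\sum_{\tau\in\Tc_i}2^{i\mu p}c_\tau(f)^p.
\end{equation}
By (T1), there is a smooth partition of unity $(\tilde\theta_y)_{y\in X}$ on
$\Omega$ with supports in $B_{2Ah}(y)$ and derivatives of order $k\leq q+1$
bounded by $Ch^{-k}$. Let $\varphi_y$ be a rescaled bump supported in $D_y$ with
$\varphi_y(y)=1$. Then,
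$\theta_y:=\varphi_y+(1-\sum_z\varphi_z)\tilde\theta_y$ has the same
properties and vanishes at all sites but $y$. Denoting the leaf of $y$ by
$\lambda(y)$, we define
\[
F:=\sum_{y\in X}\theta_y\big(P_{\lambda(y)}+f(y)-P_{\lambda(y)}(y)\big).
\]
The map $f\mapsto F$ is linear, interpolates, and reproduces $\Pc_q$. By (T3),
\[
|\partial^\gamma F(x)|\lesssim h^{-|\gamma|}\max_{X\cap B_{3Ah}(x)}|f|,
\qquad|\gamma|\leq q+1.
\]
Applying this to $f-P$ with $P\in\Pc_q$, and using Taylor's formula if $r<h$,
we find
\[
\osc\big(F,\Omega\cap B_r(x)\big)\lesssim\min\{1,r/h\}^{q+1}
\osc\big(f,X\cap B_{r+3Ah}(x)\big).
\]
Fix $n_2$ with $2^{n_2}\geq1+3A$, and put $S_j:=\max_X|f|$ for $j<0$. For
$r=2^{-j}$, Lemma~\ref{lem:osc} bounds the right-hand side by $CS_{j-n_2}(x)$
if $j\leq J$, and by $C2^{-(j-J)(q+1)}S_{J-n_2}(x)$ if $j>J$. Since $s<q+1$,
the claim follows from \eqref{eq:sobolev} and \eqref{eq:young}.
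\end{proof}

For a continuous signal that is sampled ever more densely, the residuals can
be dropped, and the samplet coefficients alone determine the regularity. Given
trees $\Tc^n$ of depth $J_n\to\infty$ on sets $X_n$, we write
\[
\|F\|_{*}:=\max_\Omega|F|+\sup_n\bigg(\sum_{j<J_n}\sum_{\tau\in\Tc_j^n}
2^{j\mu p}c_\tau(F)^p\bigg)^{1/p}.
\]

\begin{corollary}\label{cor:cont}
Let all $\Tc^n$ be $\eta$-crossing, let $F$ be continuous on $\Omega$, and let
$x_0\in\Omega$.
\begin{enumerate}[\rm(i)]
\item There holds $F\in W^{s,p}(\Omega)$ if and only if $\|F\|_*<\infty$, and
the norms are equivalent.
\item Let $(\alpha,\beta)$ be admissible. If \eqref{eq:decay} holds, up to a
fixed factor, for all non-leaf clusters of all $\Tc^n$, then
$F\in C^\alpha(x_0)$.
\item If $F$ is H\"older continuous of some positive order on $\Omega$, then
the minimum of $q+1$ and the H\"older exponent of $F$ at $x_0$ is the supremum
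of all $\alpha<q+1$ such that
\[
\sup_n\ \max_{j<J_n}\ \max_{\tau\in\Tc_j^n}\
\frac{c_\tau(F)}{(2^{-j}+\dist(x_0,\tau))^\alpha}<\infty.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By uniform continuity, the residuals tend to zero uniformly. The polynomials
provided by \eqref{eq:osc} for fixed $x$ and $j$ are bounded in $n$ by (T3).
Passing to convergent subsequences, we obtain
\[
\osc\big(F,\Omega\cap B_{2^{-j}}(x)\big)\lesssim\liminf_n\tilde S_j^n(x),
\]
where $\tilde S_j^n$ is $S_j$ for $\Tc^n$ without the term $i=J_n$. Estimate
\eqref{eq:young} remains true without the leaves on both sides. Hence, (i)
follows from Fatou's lemma, \eqref{eq:sobolev} and Lemma~\ref{lem:direct}.

In (ii), the right-hand side above is $O(2^{-j\alpha})$ at $x=x_0$. The
telescoping argument used for $(\mathrm P_{\alpha,\beta})$ applies with $\Omega$
in place of $X$ and with any $J_1$. The resulting polynomials are bounded, and
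a limit point for $J_1\to\infty$ shows $F\in C^\alpha(x_0)$.

In (iii), $F\in C^\alpha(x_0)$ implies the stated bound by \eqref{eq:coeff}.
Conversely, assume the bound for some $\alpha>0$. By \eqref{eq:coeff}, also
$c_\tau(F)=O(2^{-j\varepsilon})$ for some $0<\varepsilon<\alpha$. A weighted
geometric mean of both estimates gives \eqref{eq:decay}, up to a factor, with
the exponents $\alpha'=\vartheta\varepsilon+(1-\vartheta)\alpha$ and
$\beta'=(1-\vartheta)\alpha$. Now apply (ii) and let $\vartheta\to0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, we first show that a single uncrossed hyperplane spoils the
converse estimates. Afterwards, we derive the size of the interfaces that is
needed to avoid such hyperplanes.

\subsection{Flat interfaces}
Assume that no cluster $\eta$-crosses $(x,R,\nu)$, and put $\delta:=\eta R$ and
$t(y):=\langle y-x,\nu\rangle$. Fix smooth functions $\chi\colon\R^d\to[0,1]$
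and $\psi\colon\R\to[0,1]$, where $\chi$ equals one on $B_{1/4}(0)$ and is
supported in $B_{1/2}(0)$, while $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on
$[1,\infty)$. For $1\leq m\leq q$, we consider the smoothed singularity
\[
F_m(y):=g(y)\,\psi\Big(\frac{t(y)}\delta\Big),\qquad
g(y):=\chi\Big(\frac{y-x}R\Big)\Big(\frac{t(y)}R\Big)^m.
\]

\begin{lemma}\label{lem:test}
Let $\tau\in\Tc_j$ and $\rho=2^{-j}$. If $\tau$ is a leaf, assume
$h\leq\delta$. Then $c_\tau(F_m)\leq1$, and $c_\tau(F_m)=0$ unless
$|x_\tau-x|\leq R+5A\rho$. For $\rho\leq R$, there holds
\begin{equation}\label{eq:test}
c_\tau(F_m)\lesssim(\rho/R)^{q+1}+\eta^m\min\{1,\rho/\delta\}^{q+1},
\end{equation}
where the last term is only present if $|t(x_\tau)|\leq\delta+5A\rho$.

Moreover, there is a constant $C_0\geq4$ such that, if $h\leq\delta$,
\begin{equation}\label{eq:testlow}
\osc\big(F_m,X\cap B_r(w)\big)\gtrsim(r/R)^m
\end{equation}
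whenever $C_0\delta\leq r\leq R/8$, $w\in B_{R/8}(x)$ and $|t(w)|\leq r/2$.
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{eq:direct}. If
$|t(x_\tau)|>\delta+5A\rho$, then $F_m$ equals $g$ or $0$ on
$B_{5A\rho}(x_\tau)$, and Taylor's formula gives the bound $(\rho/R)^{q+1}$.

In the slab $|t|\leq\delta$, we have
$|\partial^\gamma g|\lesssim\eta^m\delta^{-|\gamma|}$. Hence, the derivatives of
order $q+1$ of $F_m$ are $\lesssim R^{-q-1}+\eta^m\delta^{-q-1}$ everywhere,
which proves \eqref{eq:test} for $\rho\leq\delta$. For $\rho>R/(2A)$, the
estimate is trivial.

Let $\delta<\rho\leq R/(2A)$. Then $\tau$ is not a leaf, so
$c_\tau(F_m)\leq\osc(F_m,\tau)$. If $\tau$ meets the support of $F_m$, it lies
in $B_R(x)$. As it does not cross, either $t\geq-\delta$ or $t\leq\delta$ on
$\tau$. Accordingly, $|F_m-g|\leq\eta^m$ or $|F_m|\leq\eta^m$ on $\tau$, and
\eqref{eq:test} follows.

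For \eqref{eq:testlow}, let $w'$ be the projection of $w$ onto $\{t=0\}$. Then
$B_{r/2}(w')\subset B_r(w)\cap B_{R/4}(x)$. After rescaling this ball to the
unit ball, its sites are $O(\delta/r)$-dense in it, and $(2R/r)^mF_m$ differs
by $O(\delta/r)$ from $u(y):=\max\{\langle y,\nu\rangle,0\}^m$. Let
$P\in\Pc_q$ satisfy $|u-P|\leq1$ at these sites. If $\delta/r$ is small,
\eqref{eq:poly} shows that $P$ and $\nabla P$ are bounded on the ball. Hence,
the maxima of $|u-P|$ over the sites and over the ball differ by
$O(\delta/r)$. The latter is bounded below, since $u$ is not a polynomial. It
remains to take $C_0$ large.
\end{proof}

\begin{theorem}\label{thm:flat}
Let $\Tc$ be a regular tree that is not $\eta$-crossing, where $\eta$ is
sufficiently small in terms of $d,q,A$ and the smoothness parameters.
\begin{enumerate}[\rm(i)]
\item If $\alpha>1$ and $\beta>\alpha-1$, the constant in
$(\mathrm P_{\alpha,\beta})$ satisfies
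$K\gtrsim\eta^{-(\alpha-1)(\beta-\alpha+1)/\beta}$.
\item If $s-1/p\in\{1,\ldots,q\}$, the constant in $(\mathrm S_{s,p})$ satisfies
$K\gtrsim|\log\eta|^{1/p}$.
\end{enumerate}
\end{theorem}
\begin{proof}
There is an uncrossed triple $(x,R,\nu)$ with $h\leq\delta$.

(i) Put $\varepsilon:=\alpha-\beta\in(0,1)$ and
$r:=R\eta^{(1-\varepsilon)/\beta}$. Since $0<1-\varepsilon<\beta$, we have
$C_0\delta\leq r\leq R/8$ for small $\eta$. Let $x_0:=x+r\nu/2$ and
$f:=R^\alpha F_1$. We claim that
\[
c_\tau(f)\lesssim\rho^\varepsilon\big(\rho+\dist(x_0,\tau)\big)^\beta,
\]
which is \eqref{eq:decay} up to a constant. For $\rho>R$, and for the first
term of \eqref{eq:test}, we even have the bound $\rho^\alpha$. If the second
term is present, then $\rho+\dist(x_0,\tau)\gtrsim r$ and
\[
R^\alpha\eta\min\{1,\rho/\delta\}^{q+1}\leq
R^\alpha\eta(\rho/\delta)^\varepsilon=\rho^\varepsilon r^\beta.
\]
This proves the claim. Now $(\mathrm P_{\alpha,\beta})$ and \eqref{eq:testlow}
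give
\[
R^{\alpha-1}r\lesssim\osc\big(f,X\cap B_r(x_0)\big)\lesssim Kr^\alpha,
\]
that is, $K\gtrsim(R/r)^{\alpha-1}$.

(ii) Let $m:=s-1/p$, so that $\mu p+d-1=mp$. We sum the bounds of
Lemma~\ref{lem:test} and count clusters by (F2). Each level with $\rho>R$ has
$O(1)$ nonzero terms, and these levels contribute $\lesssim R^{-\mu p}$ to
$\sum2^{j\mu p}c_\tau(F_m)^p$. For $\rho\leq R$, the first term of
\eqref{eq:test} occurs $\lesssim(R/\rho)^d$ times, and the second one
$\lesssim(R/\rho)^{d-1}\max\{1,\delta/\rho\}$ times. The contribution of such a
level is therefore at most a constant times
\[
R^{-\mu p}\Big((\rho/R)^{(q+1-s)p}+
\min\big\{(\delta/\rho)^{mp},(\rho/\delta)^{(q+1-s)p}\big\}\Big).
\]
Summing the geometric series yields $\|F_m\|_{\Tc,s,p}\lesssim R^{-\mu}$.

Let $F$ be any interpolant of $F_m|_X$. For $C_0\delta\leq r=2^{-j}\leq R/8$,
estimate \eqref{eq:testlow} holds on a set of points $w$ of volume
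$\gtrsim R^{d-1}r$. Hence, the $j$-th term of \eqref{eq:sobolev} with $a=1$ is
$\gtrsim r^{-sp}R^{d-1}r(r/R)^{mp}=R^{-\mu p}$. There are $\gtrsim|\log\eta|$
such levels, so $\|F\|_{W^{s,p}(\Omega)}\gtrsim R^{-\mu}|\log\eta|^{1/p}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
For large $N$, the dyadic tree is not $4h$-crossing, as is seen from the
hyperplane $x_1=1/2$ and the ball of radius $1/4$ about the center of $\Omega$.
Its constant in Theorem~\ref{thm:flat}(i) thus grows at least like a power of
$N$, even though the residuals are available.
\end{remark}

If the trees stem from one fixed subdivision of $\Omega$, the condition is also
necessary for the characterization of individual continuous signals.

\begin{corollary}
Consider nested partitions of $\Omega$ whose cells at level $j$ have diameter at
most $A2^{-j}$. Let $\Tc^n$ be regular trees of depth $J_n\to\infty$ whose
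clusters at level $j\leq J_n$ are the intersections of $X_n$ with these cells,
all assumed nonempty. Let $s-1/p\in\{1,\ldots,q\}$. Then, every continuous $F$
with $\|F\|_*<\infty$ belongs to $W^{s,p}(\Omega)$ if and only if the trees are
$\eta$-crossing for a common $\eta>0$.
\end{corollary}
\begin{proof}
Sufficiency is Corollary~\ref{cor:cont}. For necessity, let $\eta$ be small, and
assume that $\Tc^n$ has an uncrossed triple $(x,R,\nu)$ with
$2^{-J_n}\leq\delta=\eta R$. Then no cell $2A\eta$-crosses this triple. Indeed,
cells of level at least $J_n$ have diameter at most $A\delta$, and in a coarser
cell every point is within distance $A\delta$ of a site of $X_n$ in that cell.

Put $R':=R/(1+2A^2)$. By (F1), a cluster of any of the trees that lies in
$B_{R'}(x)$ belongs to a cell in $B_R(x)$. Hence, no cluster of any tree
$\eta'$-crosses $(x,R',\nu)$, where $\eta':=2A(1+2A^2)\eta$. Let $F_m$ be the
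test function for this triple, with $m=s-1/p$. The proof of
Theorem~\ref{thm:flat}(ii) bounds the non-leaf terms for all trees, and its
lower bound applies on any sufficiently deep tree. Thus,
$\|F_m\|_{W^{s,p}(\Omega)}\gtrsim|\log\eta'|^{1/p}\|F_m\|_*$.

The continuous functions with $\|F\|_*<\infty$ form a Banach space. If it is
contained in $W^{s,p}(\Omega)$, the inclusion is bounded by the closed graph
theorem. So, $\eta$ cannot be arbitrarily small.
\end{proof}

\subsection{The size of the interfaces}
The \emph{boundary} $\partial\tau$ of a cluster is the set of its sites that have
a neighbor in $X\setminus\tau$. We use the following facts on sets of finite
perimeter, see \cite[Chapter 3]{AFP}. The perimeter of a set is at most the
$(d-1)$-dimensional Hausdorff measure of its topological boundary. A sequence
of sets with bounded perimeters has a subsequence converging in
$L^1_{\rm loc}$ to a set of finite perimeter. Finally, let $U$ have finite
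perimeter in a connected open set $G$, with $|U\cap G|>0$ and
$|G\setminus U|>0$. By De Giorgi's theorem, there are $z\in G$ and a half-space
$H$ with $z\in\partial H$ such that
\begin{equation}\label{eq:degiorgi}
|(U\triangle H)\cap B_\rho(z)|=o(\rho^d)\qquad\text{as }\rho\to0.
\end{equation}

\begin{theorem}\label{thm:fractal}
There are $\kappa,c>0$, depending only on $d$, $A$ and $\eta$, such that every
cluster $\tau\neq X$ of a regular $\eta$-crossing tree satisfies
\[
\#\partial\tau\geq c\,(\#\tau)^{1-1/d+\kappa}.
\]
\end{theorem}
\begin{proof}
Let $\tau\in\Tc_{j_0}$. We claim that there is an integer $L=L(d,A,\eta)\geq1$
with the following property. For $y\in\partial\tau$ and $j_0\leq j\leq J-L$, the
set $\partial\tau\cap B_{2^{-j}}(y)$ contains at least $2\cdot2^{L(d-1)}$ points
with mutual distances at least $4\cdot2^{-j-L}$.

The claim implies the theorem. Indeed, $\partial\tau\neq\emptyset$ by (F3). If
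$Y\subset\partial\tau$ is $4\cdot2^{-j}$-separated, applying the claim at each
of its points gives a $4\cdot2^{-j-L}$-separated subset of $\partial\tau$ with
at least $2\cdot2^{L(d-1)}\#Y$ points. Starting from one point and iterating
$\lfloor(J-j_0)/L\rfloor$ times, we obtain the assertion with $\kappa=1/(Ld)$.

Suppose that there is a counterexample to the claim for every $L$. We rescale
such that $y=0$ and $2^{-j}=1$, which turns $\Omega$ into a cube $\Omega_L$ and
gives $h\leq\varepsilon:=2^{-L}$. Then, $\partial\tau\cap B_1(0)$ is covered by
fewer than $2\varepsilon^{1-d}$ balls of radius $4\varepsilon$. Let $V_L$ be the
union of the concentric closed balls of radius $(4+2A)\varepsilon$. It has
volume $\lesssim\varepsilon$, and its boundary has $(d-1)$-dimensional measure
$\lesssim1$.

Let $G_L$ be the interior of $\Omega_L\cap B_{1/2}(0)$, and let $L$ be large.
For $w\in G_L\setminus V_L$, the sites at distance less than $3Ah/2$ from $w$
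are mutual neighbors, and there is at least one. None of them belongs to
$\partial\tau$. Hence, either all or none of them belong to $\tau$, and this
alternative is locally constant in $w$. Let $U_L$ be the set of points
$w\in G_L\setminus V_L$ for which they all do. The boundary of $U_L$ in $G_L$ is
contained in $\partial V_L$, so its perimeter in $G_L$ is bounded. Along a
subsequence, $\overline{G_L}$ converges to a convex body with interior $G$, and
$U_L$ converges in $L^1$ to a set $U$ of finite perimeter in $G$.

Fix $\rho>0$, and let $w$ be a site with $B_\rho(w)\subset B_{1/2}(0)$. Its
cluster at level $j$ is contained in $\tau$ or disjoint from it. By (F4), for
large $L$,
\begin{equation}\label{eq:twosided}
\begin{aligned}
|U_L\cap B_\rho(w)|&\geq c_0\rho^d-|V_L|&&\text{if }w\in\tau,\\
|(G_L\setminus U_L)\cap B_\rho(w)|&\geq c_0\rho^d-|V_L|&&\text{if }w\notin\tau.
\end{aligned}
\end{equation}
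Applying this with $\rho=1/4$ to the site $0$ and to its neighbor outside
$\tau$, we see that $U$ and $G\setminus U$ have positive volume. Let $z$ and
$H=\{\langle\,\cdot-z,\nu\rangle>0\}$ be as in \eqref{eq:degiorgi}. Fix
$\rho<1/(2A)$ such that $B_{2\rho}(z)\subset G$ and
\[
|(U\triangle H)\cap B_{2\rho}(z)|<c_0(\eta\rho)^d/2.
\]
For large $L$, \eqref{eq:twosided} with radius $\eta\rho$ now shows that a site
$w\in B_\rho(z)$ lies in $\tau$ if $\langle w-z,\nu\rangle>\eta\rho$, and
outside $\tau$ if $\langle w-z,\nu\rangle<-\eta\rho$. By (F1), every cluster in
$B_\rho(z)$ has level larger than $j$, so it is contained in $\tau$ or disjoint
from it. Hence, no cluster $\eta$-crosses $(z,\rho,\nu)$, although
$B_\rho(z)\subset\Omega_L$ and $\rho\geq h/\eta$ for large $L$. This proves the
claim.
\end{proof}

\begin{corollary}
If a family of regular trees contains clusters $\tau$ other than the roots with
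$\#\tau\to\infty$ and $\#\partial\tau\leq(\#\tau)^{1-1/d+o(1)}$, then all
statements of Theorem~\ref{thm:main} fail for it.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:fractal}, statement (i) fails.
\end{proof}

\section{Construction of crossing trees}\label{sec:example}
In this section, we show that the exponent $1-1/d$ in
Theorem~\ref{thm:fractal} cannot be increased. Fix $L\geq2$ and $b:=2^L$. For
$0\leq k<b^n$, let $I_{n,k}:=[kb^{-n},(k+1)b^{-n})$, where the last interval is
closed. In the standard subdivision, the children of the index $(n,k)$ are
$(n+1,kb),\ldots,(n+1,kb+b-1)$. We modify it by one rule:
\begin{equation}\label{eq:swap}
\text{for $0<k<b^n$, the indices $(n+1,kb-1)$ and $(n+1,kb)$ exchange their
parents.}
\end{equation}
Every index still has $b$ children. Given a finest generation $M$, let
$\omega_{n,k}$ be the union of the intervals $I_{M,l}$ that descend from
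$(n,k)$. Algorithm~\ref{alg:tree} turns these sets into a $2^d$-tree.

\begin{algorithm}[htb]
\caption{Crossing cluster tree}\label{alg:tree}
\begin{algorithmic}[1]
\Statex \textbf{Input:} sites $X\subset\Omega$, integers $L\geq2$ and $M$.
\Statex \textbf{Output:} cluster tree $\Tc$.
\State Form the $b$-ary tree of indices up to generation $M$, using
\eqref{eq:swap}.
\State Replace each $b$-fold split by $L$ binary ones, halving the ordered list
of children.
\State Take the $d$-fold tensor product of this binary tree of depth $ML$.
\State Assign each site to its cube of side $b^{-M}$ and merge the clusters
bottom up.
\State Remove the $n_0$ finest levels, see Lemma~\ref{lem:prune}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:example}
Let $d,q\geq1$ and $\kappa,\zeta>0$. There are $A,\eta,C,N_0$ with the following
property. If $X\subset\Omega$ has $N\geq N_0$ sites and its fill distance is at
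most $\zeta$ times its separation distance, then $X$ carries a regular
$\eta$-crossing $2^d$-tree such that
\[
\#\partial\tau\leq C(\#\tau)^{1-1/d+\kappa}\qquad\text{for all clusters }\tau.
\]
The tree is built in $O(N)$ operations. In particular, all statements of
Theorem~\ref{thm:main} hold for these trees.
\end{theorem}
\begin{proof}
Choose $L\geq2$ with $\log_23\leq\kappa Ld$. In this proof, constants may depend
on $L$ and $\zeta$. The fill distance of $X$ is $\sim N^{-1/d}$, so we can
choose $M$ with $b^{-M}\sim N^{-1/d}$ such that every cube of side $b^{-M}$ in
the grid contains a site. We apply Algorithm~\ref{alg:tree}. The tree has $O(N)$
nodes and is built with cost $O(N)$.

\emph{Regularity.} The interval of each child of $(n,k)$ lies within distance
$b^{-n-1}$ of $I_{n,k}$. By induction, $\omega_{n,k}$ lies within distance
$b^{-n}/(b-1)\leq b^{-n}/3$ of $I_{n,k}$. Thus, a cell at level $j$ has diameter
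$\lesssim2^{-j}$, and it consists of $2^{(ML-j)d}$ grid cubes. This gives (T1)
and (T2), and Lemma~\ref{lem:prune} gives regularity. The final tree has
$b^{-M}\leq h\lesssim b^{-M}$.

\emph{Crossing.} For fixed $n$, the sets $\omega_{n,k}$ partition $[0,1]$. By
the preceding inclusion, $\omega_{n,k}$ contains the midpoint of $I_{n,k}$.
If $n<M$ and $0<k<b^n-1$, then \eqref{eq:swap} implies that $\omega_{n,k}$ also
contains the midpoints of $I_{n+1,kb-1}$ and $I_{n+1,kb+b}$. These lie at
distance $b^{-n-1}/2$ to the left and to the right of $I_{n,k}$.

Put $\eta:=1/(8db^2)$, and let $B_R(x)\subset\Omega$ with $R\geq h/\eta$. Let
$n$ be minimal with $2\sqrt d\,b^{-n}\leq R$. Then
$b^{-n}>R/(2\sqrt d\,b)>h$, so $nL$ is a level of the tree and $n<M$. Choose
$k_i$ with $x_i\in I_{n,k_i}$. Since $B_R(x)\subset\Omega$, we have
$0<k_i<b^n-1$. The cell $\omega:=\prod_i\omega_{n,k_i}$ lies in $B_R(x)$.
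Given a unit vector $\nu$, we choose in each coordinate one of the two outer
midpoints, according to the sign of $\nu_i$. This gives $y^\pm\in\omega$ with
\[
\pm\langle y^\pm-x,\nu\rangle\geq\frac{b^{-n-1}}2>\frac R{4\sqrt d\,b^2}
\geq(1+\sqrt d)\,\eta R.
\]
The grid cubes of $y^\pm$ belong to $\omega$ and contain sites within distance
$\sqrt d\,h\leq\sqrt d\,\eta R$ of $y^\pm$. Hence, $X\cap\omega$
$\eta$-crosses $(x,R,\nu)$.

\emph{Boundaries.} Call $l$ a cut of a set of indices in one generation if
exactly one of the indices $l-1$ and $l$ belongs to the set, where both are
indices of that generation. When we pass to the children, the exchange at $lb$
has an effect only if $l$ is a cut. Since $b\geq4$, each cut $l$ produces the
cuts $lb-1,lb,lb+1$, and there are no others. So, $\omega_{n,k}$ has at most
$2\cdot3^{M-n}$ boundary points in $(0,1)$.

A cell at level $j$ is a product of unions of at most $b$ such sets with
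$n=\lceil j/L\rceil$. Each factor thus has $\lesssim3^{(J-j)/L}$ boundary
points. Every site in $\partial\tau$ has a coordinate within distance $3Ah$ of
one of them. By (T1) and (T2),
\[
\#\partial\tau\lesssim3^{(J-j)/L}\,2^{(J-j)(d-1)}
\lesssim(\#\tau)^{1-1/d+\kappa}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined how far the samplet decay estimates of \cite{AGM} can be
reversed on regular cluster trees in the unit cube. Uniform converses for
pointwise and Sobolev--Slobodeckij smoothness, throughout the admissible range,
hold exactly for crossing trees. Such trees need interfaces of more than
surface order, and every exponent above $1-1/d$ can be achieved at linear cost.
The constants in Lemma~\ref{lem:glue} and the exponent in
Theorem~\ref{thm:fractal} come from compactness arguments and are not explicit.
Moreover, our results concern decay bounds on the clusters near a point. They
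make no statement on the least-squares slope along a single branch, nor on
noisy data.

\end{document}
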